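\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}

\title{A Direct Proof of the Decomposition Theorem for Tempered L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Grabchak expresses a L\'evy process as its tempered version plus an independent compound Poisson process, and bounds the marginal distributions of the tempered process by those of the original. We prove the full theorem from one joint characteristic function and one inclusion of events, using no theorem about compound Poisson processes, sums of L\'evy processes, or first jump times. We also simplify the integrability assumption and show that the exponent in the bound is optimal.
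\end{abstract}

\section{Introduction}

Tempering a L\'evy process means multiplying its L\'evy measure by a function with values in $[0,1]$, usually to make large jumps rarer. The best known examples are the tempered stable processes, see \cite{Rosinski:2007}. Theorem 1 of \cite{Grabchak:2018} deals with an arbitrary L\'evy process, when the mass $\eta$ removed from the L\'evy measure is finite. It says that adding an independent compound Poisson process to the tempered process restores the original one, and that, at time $t$, the tempered distribution is at most $e^{t\eta}$ times the original. This bound is what makes rejection sampling possible.

The result goes back to \cite{Ryznar:2002} for relativistic stable processes, and a version for symmetric pure jump processes is Lemma 2.5 of \cite{Grzywny:Ryznar:2007}. The latter takes the decomposition as known, while \cite{Grabchak:2018} derives it from three standard results on L\'evy processes. Both obtain the bound from the first jump time of the added process. This is the simplest earlier argument that we know of.

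The aim of this note is to prove the same theorem with fewer ingredients. We compute the joint characteristic function of the increments of the sum, which gives the L\'evy property and the distribution in one step. For the bound, we use only the event that the added process equals zero at time $t$, so no random time is involved. The earlier proof is already short, and the gain is accordingly modest: it is an economy of steps and prerequisites rather than a new method. Conditioning on the Poisson counts is the classical way to treat compound Poisson processes, see Section 4 of \cite{Sato:1999}. Recognizing a L\'evy process from the characteristic functions of its increments is also standard, compare Corollary 2.4 and Theorem 3.1 of \cite{Schilling:2016}. Identity \eqref{eq: diff} below is a condensed form of the calculation in \cite{Grabchak:2018}.

Section \ref{sec: inf div} collects the definitions. Section \ref{sec: main} contains the theorem, its proof, and a comparison with the earlier proof. Section \ref{sec: sampling}, which is not needed for the proof, discusses the constant in the resulting sampling algorithm.

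We close with some notation. The inner product, norm, and Borel sets of $\mathbb R^d$ are denoted by $\langle\cdot,\cdot\rangle$, $|\cdot|$, and $\mathfrak B(\mathbb R^d)$. Integrals with no stated domain are over $\mathbb R^d$. By $Y\sim\mu$ we mean that $Y$ has distribution $\mu$. We set $a\vee b=\max\{a,b\}$, $0^0=1$, and $\inf\emptyset=\infty$.

\section{Infinitely Divisible Distributions and L\'evy Processes}\label{sec: inf div}

Let $A$ be a symmetric nonnegative-definite $d\times d$ matrix, let $b\in\mathbb R^d$, and let $L$ be a L\'evy measure, that is, a Borel measure with $L(\{0\})=0$ and $\int\min\{|x|^2,1\}L(\rd x)<\infty$. Fix any Borel function $h:\mathbb R^d\to\mathbb R$ such that
$$
k_z(x)=e^{i\langle z,x\rangle}-1-i\langle z,x\rangle h(x)
$$
is $L$-integrable for each $z\in\mathbb R^d$. Then $\mu=ID(A,L,b)_h$ stands for the infinitely divisible distribution with characteristic function $e^{C_\mu}$, where
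$$
C_\mu(z)=-\frac12\langle z,Az\rangle+i\langle b,z\rangle+\int k_z(x)L(\rd x).
$$
The distribution with characteristic function $e^{tC_\mu}$ is denoted by $\mu^t$.

A L\'evy process is a stochastically continuous process that starts at zero and has independent and stationary increments. If its distribution at time $1$ is $\mu$, then its increments over intervals of length $t$ have distribution $\mu^t$, see Sections 7 and 8 of \cite{Sato:1999}. A Poisson process with intensity $\eta\ge0$ is a counting process with independent increments, whose increment $K$ over an interval of length $t$ is Poisson with mean $t\eta$. Thus, for complex $w$,
\begin{equation}\label{eq: pgf}
\rE\left[w^K\right]=e^{-t\eta}\sum_{m=0}^\infty\frac{(t\eta w)^m}{m!}=e^{t\eta(w-1)}.
\end{equation}

\section{Main Results}\label{sec: main}

The setting is that of \cite{Grabchak:2018}. Take $\mu=ID(A,L,b)_h$ and a Borel function $g$ on $\mathbb R^d$ such that
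\begin{itemize}
\item[\textbf{A1.}] $0\le g\le1$, and
\item[\textbf{A2.}] $\int\left(|xh(x)|\vee1\right)(1-g(x))L(\rd x)<\infty$.
\end{itemize}
Split the L\'evy measure as $L=\tilde L+\rho$, where $\tilde L(\rd x)=g(x)L(\rd x)$ and $\rho(\rd x)=(1-g(x))L(\rd x)$. The tempering of $\mu$ by $g$ is
$$
\tilde\mu=ID(A,\tilde L,\tilde b)_h,\quad\mbox{where}\quad \tilde b=b-\int xh(x)\rho(\rd x).
$$
Put $\eta=\rho(\mathbb R^d)<\infty$ and write $\rho=\eta\rho_1$ for a probability measure $\rho_1$, which is arbitrary when $\eta=0$. Let $N$ be a Poisson process with intensity $\eta$, and let $Z_1,Z_2,\dots\sim\rho_1$ be an independent sequence that is also independent of $N$. Define
$$
V_t=\sum_{m=1}^{N_t}Z_m\quad\mbox{and}\quad T=\inf\{t:N_t>0\}.
$$

\begin{thrm}[Grabchak]\label{thrm: main}
Assume A1 and A2. Suppose that $\tilde X$ is a L\'evy process with $\tilde X_1\sim\tilde\mu$ that is independent of $V$, and put $X=\tilde X+V$. Then\\
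1. $X$ is a L\'evy process and $X_1\sim\mu$;\\
2. $X_t=\tilde X_t$ whenever $0\le t<T$;\\
3. $P(\tilde X_t\in B)\le e^{t\eta}P(X_t\in B)$ for all $t\ge0$ and $B\in\mathfrak B(\mathbb R^d)$.
\end{thrm}

\begin{proof}
Let $\varphi$ be the characteristic function of $\rho_1$. By the definition of $\tilde\mu$,
\begin{equation}\label{eq: diff}
C_\mu(z)-C_{\tilde\mu}(z)=\int\big(k_z(x)+i\langle z,x\rangle h(x)\big)\rho(\rd x)=\eta(\varphi(z)-1).
\end{equation}
Fix $0\le t_0<\dots<t_n$ and $z_1,\dots,z_n\in\mathbb R^d$. Write $\tau_j=t_j-t_{j-1}$, and write $\Delta_j$ for the increment from $t_{j-1}$ to $t_j$. Given $N$, the $\Delta_jV$ are sums of the $Z_m$ over disjoint blocks of lengths $\Delta_jN$, so their conditional joint characteristic function is $\prod_j\varphi(z_j)^{\Delta_jN}$. Since $\tilde X$ and $V$ are independent, \eqref{eq: pgf} and \eqref{eq: diff} give
\begin{align*}
\rE\Big[\prod_je^{i\langle z_j,\Delta_jX\rangle}\Big]
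&=\rE\Big[\prod_je^{i\langle z_j,\Delta_j\tilde X\rangle}\Big]\,\rE\Big[\prod_j\varphi(z_j)^{\Delta_jN}\Big]\\
&=\prod_je^{\tau_jC_{\tilde\mu}(z_j)}e^{\tau_j\eta(\varphi(z_j)-1)}=\prod_je^{\tau_jC_\mu(z_j)}.
\end{align*}
Hence the $\Delta_jX$ are independent with distributions $\mu^{\tau_j}$. Also $X_0=0$, and $X$ is stochastically continuous because $e^{\tau C_\mu}\to1$ as $\tau\downarrow0$. This proves the first part.

If $t<T$, then $N_t=0$ and so $V_t=0$, which is the second part. For the third,
\begin{equation}\label{eq: bound}
P(X_t\in B)\ge P(\tilde X_t\in B,\,V_t=0)=P(\tilde X_t\in B)P(V_t=0),
\end{equation}
and $P(V_t=0)\ge P(N_t=0)=e^{-t\eta}$.
\end{proof}

Some authors also require a L\'evy process to have right-continuous paths with left limits. The paths of $V$ are right-continuous step functions, so $X$ inherits this property from $\tilde X$.

\begin{remark}
In addition to the background of Section \ref{sec: inf div} and a calculation equivalent to \eqref{eq: diff}, the proof in \cite{Grabchak:2018} uses five facts, which are quoted rather than proved there:
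\begin{itemize}
\item[(a)] $V$ is a L\'evy process;
\item[(b)] the formula for the characteristic function of $V_t$;
\item[(c)] a sum of independent L\'evy processes is a L\'evy process;
\item[(d)] $T$ is exponentially distributed;
\item[(e)] $T$ is independent of $\tilde X$.
\end{itemize}
The two-line computation above replaces (a)--(c). The L\'evy property is thus verified once, instead of first for $V$ and then for the sum. Facts (d) and (e) are not needed, and the third part no longer relies on the second. Note that (e) calls for an argument, since $T$ is defined through $N$, while $\tilde X$ is only assumed independent of $V$. One has to use $L(\{0\})=0$ to identify $T$, almost surely, with the first time that $V$ leaves zero. Inequality \eqref{eq: bound} uses the independence assumption exactly as stated.
\end{remark}

\begin{remark}\label{rem: A2}
Under A1, Assumption A2 is equivalent to $\eta<\infty$, whatever the choice of $h$. Indeed, $|\langle z,x\rangle h(x)|\le|k_z(x)|+2$, and the right side is $\rho$-integrable when $\rho$ is finite, because $\rho\le L$. Letting $z$ run through the coordinate vectors gives $\int|xh(x)|\rho(\rd x)<\infty$. Thus the factor $|xh(x)|\vee1$, which Remark 2 of \cite{Grabchak:2018} retains for general $h$, can always be dropped.
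\end{remark}

\section{Rejection Sampling}\label{sec: sampling}

Fix $t>0$, and suppose that $X_t$ and $\tilde X_t$ have densities $f_t$ and $\tilde f_t$. For any $p$ with $0<p\le P(V_t=0)$, inequality \eqref{eq: bound} gives $p\tilde f_t\le f_t$ almost everywhere. This justifies the following procedure.\\

\noindent\textbf{Algorithm 1.}\\
\textbf{Step 1.} Draw $Y$ from $f_t$ and, independently, $U$ uniformly from $(0,1)$.\\
\textbf{Step 2.} Return $Y$ if $Uf_t(Y)\le p\tilde f_t(Y)$, and start over if not.\\

A given iteration returns a value in $B$ with probability $p\int_B\tilde f_t(x)\rd x$. The output therefore has density $\tilde f_t$, and the mean number of iterations is $1/p$. The choice $p=e^{-t\eta}$ is the algorithm of \cite{Grabchak:2018}. A larger $p$ is allowed when jumps can cancel, for instance when $\rho$ has atoms at both $x$ and $-x$. When $\rho$ has no atoms, as for tempered stable processes, $P(V_t=0)=e^{-t\eta}$.

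Our last result shows that no exponent smaller than $\eta$ works for all $t$, and that only temperings satisfy a bound of this form. Its proof differentiates the bound at $t=0$. This is the usual way to turn an inequality between semigroups into one between generators; see \cite{Seifert:Wingert:2013} for results of that kind.

\begin{prop}
Let $\mu=ID(A,L,b)_h$, let $\nu$ be infinitely divisible, and let $c\ge0$. Then $\nu^t(B)\le e^{ct}\mu^t(B)$ for all $t\ge0$ and $B\in\mathfrak B(\mathbb R^d)$ if and only if $\nu$ is the tempering of $\mu$ by a function satisfying A1 and A2 with $\eta\le c$.
\end{prop}

\begin{proof}
Sufficiency follows from Theorem \ref{thrm: main}. Conversely, if the bound holds, then $(e^{ct}\mu^t-\nu^t)/t$ is a finite nonnegative measure for each $t>0$. As $t\downarrow0$, its Fourier transform tends pointwise to the continuous function $c+C_\mu-C_\nu$. By L\'evy's continuity theorem, this limit is the Fourier transform of a nonnegative measure of total mass $c$. Let $\rho$ be that measure with any atom at zero removed. Then $\rho(\mathbb R^d)\le c$ and
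\begin{equation}\label{eq: converse}
C_\mu(z)-C_\nu(z)=\int\left(e^{i\langle z,x\rangle}-1\right)\rho(\rd x).
\end{equation}
An infinitely divisible distribution determines its L\'evy measure, by Theorem 8.1 of \cite{Sato:1999}, so $L$ is the sum of $\rho$ and the L\'evy measure of $\nu$. In particular $\rho\le L$, and the Radon--Nikodym theorem gives $\rho(\rd x)=(1-g(x))L(\rd x)$ for some $g$ satisfying A1. Assumption A2 holds by Remark \ref{rem: A2}. Comparing \eqref{eq: converse} with \eqref{eq: diff} shows that $\nu=\tilde\mu$.
\end{proof}

\end{document}
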